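# When τ-Leaping Cannot Be Linear: Sharp Step Complexity of Discrete Diffusion Models with State-Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Chen, Rotskoff and Ying showed that, for a general symmetric rate matrix, τ-leaping reaches KL error $\epsilon$ in $\widetilde O(d^2/\epsilon)$ steps. They suggested that a finer analysis could make the dependence on the dimension $d$ linear. Linear bounds have since been proved for forward processes that act independently on the coordinates. We show that such bounds fail in general, and we determine the correct rates up to logarithms. First, we construct a chain on the hypercube, with bounded rates, bounded scores and a dimension-free log-Sobolev constant, for which τ-leaping needs $\Omega(d^2/\epsilon)$ steps. Second, if all flip rates lie in $[1-\theta,1+\theta]$, for any fixed $\theta\in(0,1/2]$, the worst-case complexity is $\widetilde\Theta(d^{3/2}/\sqrt\epsilon)$. Both lower bounds concern the law of the output, use exact scores, and hold on every time grid.

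## 1 Introduction

A discrete diffusion model generates samples by simulating the time reversal of a continuous-time Markov chain (Campbell et al., 2022; Lou et al., 2024). Uniformization simulates the reversal one jump at a time. The τ-leaping scheme (Gillespie, 2001) instead freezes the jump rates over a time step and applies all resulting jumps together.

Ren et al. (2025) analyzed both schemes for symmetric rate matrices with exit rates at most $D$ and modified log-Sobolev constant at least $\rho$. They obtained $\widetilde O(D/\rho)$ steps for uniformization and $\widetilde O(D^2/(\rho^2\epsilon))$ steps for τ-leaping. In dimension $d$ one typically has $D/\rho\asymp d$. They conjectured that $\widetilde O(d)$ is the optimal rate and proposed refining their discretization estimate so that τ-leaping attains it. Dmitriev et al. (2026) proved such a bound for the uniform noising process.

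We show that no such refinement exists under the original assumptions. A rate matrix whose entries depend on the state can turn the rare steps containing two jumps into a systematic error, and this error survives to the output.

### 1.1 Contributions

- **The quadratic bound is sharp.** We give one instance on $\{\pm1\}^d$ whose output error is $\Omega(\min\{1,d^2/N\})$ on every grid of $N\le e^{cd}$ steps (Theorem 4.4). This matches the bound of Ren et al. in $D$, $\rho$ and $\epsilon$ up to logarithms, and it separates τ-leaping from uniformization.
- **The linear bound is unstable.** Changing the rates of the uniform process by an arbitrarily small fixed percentage can force $\widetilde\Omega(d^{3/2}/\sqrt\epsilon)$ steps. This happens even for a target that is uniform except for one biased bit (Theorem 4.6).
- **The exponent $3/2$ is optimal.** We prove a matching upper bound whenever the rate of each move varies by a bounded factor over the state space (Theorem 4.7).

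### 1.2 Related Works

**Upper Bounds.** Campbell et al. (2022) bounded the error of τ-leaping in total variation, and Chen & Ying (2024) analyzed uniformization on the hypercube. For uniform noise on $[S]^d$, Liang et al. (2025) obtained $\widetilde O(d^2S/\epsilon)$ steps for τ-leaping, and Dmitriev et al. (2026) improved this to $\widetilde O(d/\epsilon)$. Wan et al. (2026) obtained a $d^{3/2}$ upper bound for a different, two-stage sampler when the posterior does not depend on time. For τ-leaping in chemical kinetics, see Anderson et al. (2011).

**Lower Bounds.** The closest results are the linear lower bound of Dmitriev et al. (2026) and a one-step lower bound for the Euler sampler by Wan et al. (2026). Both concern the KL divergence between path measures, which can be large even when the output is accurate. Liang et al. (2026) give an output lower bound for masked diffusion. Chen & Wang (2026) show that any sampler for uniform diffusion needs $\widetilde\Omega(\sqrt d)$ queries to an approximate score. All of these works use coordinatewise noise.

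**Techniques.** Our first example uses kinetic constraints in the spirit of Fredrickson & Andersen (1984), and its log-Sobolev inequality follows the decomposition method of Jerrum et al. (2004). The second example behaves like a Brownian ratchet (Reimann, 2002), and we analyze it by the positivity argument behind the first inequality of Griffiths (1967). The upper bound adapts two ideas from Langevin sampling: retaining the entropy dissipation (Vempala & Wibisono, 2019), and conditioning the frozen drift on the current state (Mou et al., 2022). Liang et al. (2025) also differentiate the KL divergence along the Kolmogorov equations.

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Let $\mathbb X$ be a finite abelian group with uniform law $\pi$, and let $Q$ be a symmetric rate matrix on $\mathbb X$. A pair $x\ne y$ is an *edge* if $Q(x,y)>0$. For a target $p_0$, the forward marginals are $p_t=e^{tQ}p_0$ and the score is $s_t(x,y)=p_t(y)/p_t(x)$. Define

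$$\mathcal E(f,g)=\frac12\sum_{x\ne y}\pi(x)Q(x,y)(f(y)-f(x))(g(y)-g(x)),\qquad \rho(Q)=\inf_{f>0}\frac{\mathcal E(f,\log f)}{\mathrm{Ent}_\pi(f)}.$$

Then $\mathrm{KL}(p_T\|\pi)\le e^{-\rho(Q)T}\log|\mathbb X|$ and $\mathcal E(f,\log f)\ge4\mathcal E(\sqrt f,\sqrt f)$ (Bobkov & Tetali, 2006).

### 2.2 τ-Leaping

A *grid* consists of a horizon $T$, an early stopping time $\delta\in[0,1]$, and deterministic times $0=t_0<\dots<t_N=T-\delta$. Put $h_k=t_{k+1}-t_k$. Given estimates $\hat s_k$ of $s_{T-t_k}$, τ-leaping draws $Y_0\sim\pi$ and sets

$$Y_{k+1}=Y_k+\sum_{y\ne Y_k}(y-Y_k)\,\mathcal P\big(h_kQ(Y_k,y)\hat s_k(Y_k,y)\big),$$

where the $\mathcal P(\cdot)$ are independent Poisson variables with the indicated means. This is Algorithm 1 of Ren et al. (2025). We write $q_k$ for the law of $Y_k$. With $K(z)=z-1-\log z$, the score error is

$$\epsilon_{\rm sc}=\sum_kh_k\mathcal L_k,\qquad \mathcal L_k=\sum_{x\ne y}p_{T-t_k}(x)\,Q(x,y)\,s_{T-t_k}(x,y)\,K\!\left(\frac{\hat s_k(x,y)}{s_{T-t_k}(x,y)}\right).$$

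### 2.3 Error Metrics

We state lower bounds for the squared Hellinger distance $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. It is at most $\mathrm{KL}(p\|q)$, at most $\mathrm{KL}(q\|p)$, and at most $2\,\mathrm{TV}(p,q)$. The triangle and Cauchy–Schwarz inequalities give

$$\big|\sqrt{q(A)}-\sqrt{p(A)}\big|\le H,\qquad |\mathbb E_qf-\mathbb E_pf|\le H\sqrt{2\mathbb E_pf^2+2\mathbb E_qf^2}.\tag{2.1}$$

The constants $c,C>0$, and those hidden in $\lesssim$, are absolute unless stated otherwise.

## 3 State-Dependent Forward Processes on the Hypercube

Identify $\{\pm1\}^d$ with $\mathbb Z_2^d$. We specify $Q$ by the rate $c_i(\omega)$ at which coordinate $i$ flips in state $\omega$. The matrix is symmetric exactly when $c_i$ does not depend on $\omega_i$. Each example leaves at most seven coordinates unused. These flip at rate one and are independent and uniform under the target, so we omit them from the notation.

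### 3.1 A Kinetically Constrained Process

**Example 3.1.** Let $n$ be the largest even integer not exceeding $d/4$. The state consists of four blocks $x,y^1,y^2,y^3\in\{\pm1\}^n$. Put

$$W=\sum_ix_i,\qquad \sigma_a=\prod_jy^a_j,\qquad \phi=\mathrm{sign}(\sigma_1+\sigma_2+\sigma_3).$$

Each $x_i$ flips at rate one. A $y$-coordinate flips at rate one if the flip preserves $\phi$ or if $W=0$, and at rate zero otherwise. The target is $p_0=2^{-4n}\prod_i(1+\phi x_i/2)$.

**Proposition 3.2.** *In Example 3.1, the exit rates lie in $[d/2,d]$, the scores lie in $[1/3,3]$ on all edges at all times, and $\rho(Q)\ge c$.*

Intuitively, the true process can change $\phi$ only on the equator $W=0$. When the three parities agree, every single flip is allowed, but two flips in different $y$-blocks reverse $\phi$. A step of length $h\le 1/n$ makes such a move with probability of order $(nh)^2$. If this happens late, $x$ has no time to adjust to the new sign.

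### 3.2 A Perturbation of the Uniform Process

**Example 3.3.** Fix $\theta\in(0,1/2]$. Let $n=\lfloor(d-1)/3\rfloor$ and $\alpha=(32\log n)^{-1/2}$, with $d$ large enough that $n\ge8$ and $\alpha\le\theta$. The state consists of a bit $b$ and three blocks $x,y,z\in\{\pm1\}^n$. Put

$$W=\sum_ix_i,\qquad\sigma=\prod_ix_iy_i,\qquad\zeta=\prod_iz_i,\qquad\chi=\sigma\zeta.$$

The flip rates are as follows.

| Coordinate | $b$ | $x_i$ | $y_i$ | $z_i$ |
|---|---|---|---|---|
| Rate | $1$ | $1-\alpha\chi x_i$ | $1-\theta\zeta$ | $1-\theta\sigma$ |

The target is $p_0=(1+b/2)\pi$.

**Proposition 3.4.** *In Example 3.3, $Q$ is symmetric, all flip rates lie in $[1-\theta,1+\theta]$, all scores lie in $[1/3,3]$, and $\rho(Q)\ge2$.*

The true process keeps $(x,y,z)$ uniform. Heuristically, τ-leaping with step $h\ll1/n$ gives the rapidly changing parity $\chi$ a bias of order $\theta^2nh$. Each $x_i$ tends to copy $\chi$, so $W$ acquires a mean of order $\alpha\theta^2n^2h$. This exceeds the natural fluctuation $\sqrt n$ unless $h=\widetilde O(n^{-3/2})$.

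Both propositions are proved in Appendix A.

## 4 Error Analysis of τ-Leaping

### 4.1 Assumptions

**Assumption 4.1 (Rate Matrix).** $Q$ is symmetric, $-Q(x,x)\le D$ for all $x$, and $\rho(Q)\ge\rho>0$.

**Assumption 4.2 (Bounded Scores).** On every edge, $s_t$ and $\hat s_k$ lie in $[1/M,M]$ for all $t\ge0$ and all $k$.

**Assumption 4.3 (Ellipticity).** $Q(x,x+g)\le\Lambda\,Q(x',x'+g)$ for all $x,x'\in\mathbb X$ and $g\ne0$.

The uniform process has $\Lambda=1$, and Example 3.3 has $\Lambda=(1+\theta)/(1-\theta)$. Example 3.1 is not elliptic.

With exact scores, both examples satisfy Assumptions 4.3–4.6 of Ren et al. (2025). Their continuity assumption holds with the most favorable exponent $\gamma=0$: the hypercube has no triangles, so after a jump the intensity toward any previous neighbor is zero. We read their score bound as a bound on edges, the only pairs that enter the algorithm. Example 3.3 satisfies it for all pairs.

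### 4.2 General Rate Matrices

**Theorem 4.4 (Quadratic Lower Bound).** *Let $d$ be sufficiently large. For Example 3.1 with exact scores, every grid with $N\le e^{cd}$ steps satisfies*

$$\mathrm{KL}(p_\delta\|q_N)\ge H^2(p_\delta,q_N)\ge c\min\Big\{1,\frac{d^2}N\Big\}.$$

The matching upper bound is Theorem 4.7 of Ren et al. (2025), which is stated with probability $1-O(\epsilon)$. For a direct comparison, we prove an unconditional version for bounded scores.

**Proposition 4.5.** *Under Assumptions 4.1 and 4.2, there are $c,C$ depending only on $M$ with the following property. If $e^{-\rho T}\log|\mathbb X|+\epsilon_{\rm sc}\le1$ and $D^2\sum_kh_k^2\le c$, then*

$$\mathrm{KL}(p_\delta\|q_N)\le e^{-\rho T}\log|\mathbb X|+\epsilon_{\rm sc}+CD^2\sum_kh_k^2.$$

### 4.3 Elliptic Rate Matrices

**Theorem 4.6 (Lower Bound with Exponent 3/2).** *Let $\theta\in(0,1/2]$ and $d\ge d_0(\theta)$. For Example 3.3 with exact scores, every grid satisfies*

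$$\mathrm{KL}(p_\delta\|q_N)\ge H^2(p_\delta,q_N)\ge c\min\Big\{1,\frac{\theta^4d^3}{N^2\log d}\Big\}.$$

**Theorem 4.7 (Upper Bound with Exponent 3/2).** *Under Assumptions 4.1–4.3, there are $c,C$ depending only on $M$ and $\Lambda$ such that $\max_kh_k\le c/D$ implies*

$$\mathrm{KL}(p_\delta\|q_N)\le e^{-\rho T}\log|\mathbb X|+C\epsilon_{\rm sc}+CD^3\sum_kh_k^3.$$

### 4.4 Step Complexity

Consider all instances satisfying Assumptions 4.1 and 4.2 with $M=3$, $D/\rho\le R$ and $\log|\mathbb X|\le R$. Let $N^\star(R,\epsilon)$ be the least $N$ such that each instance has a grid of at most $N$ steps, with $\delta=0$, on which exact-score τ-leaping has KL error at most $\epsilon$. The grid may depend on the instance. Define $N^\star_\Lambda(R,\epsilon)$ in the same way with Assumption 4.3 added.

**Corollary 4.8.** *For large $R$ and $e^{-cR}\le\epsilon\le c$,*

$$\frac{R^2}{\epsilon}\lesssim N^\star(R,\epsilon)\lesssim\frac{R^2}{\epsilon}\log^2\frac R\epsilon.$$

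*For every fixed $\Lambda>1$, with constants depending on $\Lambda$,*

$$\frac{R^{3/2}}{\sqrt{\epsilon\log R}}\lesssim N^\star_\Lambda(R,\epsilon)\lesssim\frac{R^{3/2}}{\sqrt\epsilon}\log^{3/2}\frac R\epsilon.$$

*Proof.* For the lower bounds, take $d=\lfloor c'R\rfloor$ with $c'$ small in Theorems 4.4 and 4.6, and choose $\theta$ with $(1+\theta)/(1-\theta)\le\Lambda$. For the upper bounds, take $T=\rho^{-1}\log(2R/\epsilon)$ and equal steps. The discretization terms are then $C(DT)^2/N$ and $C(DT)^3/N^2$. ∎

Multiplying $Q$ by a constant only rescales time, so the dependence on each of $D$ and $\rho$ is sharp.

In both examples the backward exit rates are at most $5d$. Uniformization therefore reaches error $\epsilon$ with $5dT=O(d\log(d/\epsilon))$ expected score evaluations. The gap between the two upper bounds of Ren et al. thus reflects a real difference between the algorithms.

## 5 Conclusion

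For bounded scores, the worst-case step complexity of τ-leaping has exponent $2$ for general symmetric rate matrices and exponent $3/2$ for elliptic ones. A linear guarantee therefore needs more structure than bounded rates, bounded scores and fast mixing. Our lower bounds concern τ-leaping on deterministic grids, not arbitrary samplers. We have not optimized the logarithmic factors or the dependence on $M$ and $\Lambda$.

## References

- D. F. Anderson, A. Ganguly and T. G. Kurtz. Error analysis of tau-leap simulation methods. *Ann. Appl. Probab.*, 2011.
- S. G. Bobkov and P. Tetali. Modified logarithmic Sobolev inequalities in discrete settings. *J. Theoret. Probab.*, 2006.
- D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- A. Campbell, J. Benton, V. De Bortoli, T. Rainforth, G. Deligiannidis and A. Doucet. A continuous time framework for discrete denoising models. *NeurIPS*, 2022.
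- H. Chen and L. Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv:2402.08095, 2024.
- S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- D. Dmitriev, Z. Huang and Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026.
- G. H. Fredrickson and H. C. Andersen. Kinetic Ising model of the glass transition. *Phys. Rev. Lett.*, 1984.
- D. T. Gillespie. Approximate accelerated stochastic simulation of chemically reacting systems. *J. Chem. Phys.*, 2001.
- R. B. Griffiths. Correlations in Ising ferromagnets. I. *J. Math. Phys.*, 1967.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.*, 2004.
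- Y. Liang, Y. Liang, L. Lai and N. Shroff. Discrete diffusion models: Novel analysis and new sampler guarantees. *NeurIPS*, 2025.
- Y. Liang, Z. Tan, N. Shroff and Y. Liang. Sharp convergence rates for masked diffusion models. arXiv:2602.22505, 2026.
- A. Lou, C. Meng and S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*, 2024.
- W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. *Bernoulli*, 2022.
- P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 2002.
- Y. Ren, H. Chen, G. M. Rotskoff and L. Ying. How discrete and continuous diffusion meet: Comprehensive analysis of discrete diffusion models via a stochastic integral framework. *ICLR*, 2025. arXiv:2410.03601.
- S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.
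- Z. Wan, Y. Ouyang, L. Xie, H. Zha, F. Fang and G. Cheng. Corrected samplers for discrete flow models. arXiv:2601.22519, 2026.

## Appendix A Properties of the Forward Processes

Write $\nabla_if(\omega)=f(\omega^i)-f(\omega)$, where $\omega^i$ is $\omega$ with coordinate $i$ flipped. Under the uniform law on a hypercube, the log-Sobolev inequality (Gross, 1975) and the Poincaré inequality read

$$\mathrm{Ent}(f^2)\le\frac12\sum_i\mathbb E(\nabla_if)^2,\qquad \mathrm{Var}(f)\le\frac14\sum_i\mathbb E(\nabla_if)^2.\tag{A.1}$$

### A.1 Proof of Proposition 3.2

At every state, the $x$-block and at least one $y$-block can flip. This gives the exit rates. The marginals are

$$p_t=2^{-4n}\prod_i(1+m_t\phi x_i),\qquad m_t=e^{-2t}/2.\tag{A.2}$$

Indeed, this expression solves the master equation of the $x$-flips. It is also constant along every $y$-edge, because on $W=0$ the product equals $(1-m_t^2)^{n/2}$ for both values of $\phi$. The score bound follows.

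Let $\mathcal D_i=\mathbb E_\pi[c_i(\nabla_if)^2]$ and $\mathcal D=\sum_i\mathcal D_i=2\mathcal E(f,f)$. It suffices to prove $\mathrm{Ent}_\pi(f^2)\lesssim\mathcal D$, since tensorization handles the unused coordinates. Subscripts $\pm$ denote conditioning on the halves $\Omega_\pm=\{\phi=\pm1\}$.

**Step 1: each half.** Let $J$ consist of one coordinate from each $y$-block. Let $\Pi_J$ be the identity on $\Omega_+$, and let it flip the three coordinates of $J$ on $\Omega_-$. It maps $\pi$ to the uniform law on $\Omega_+$.

Fix a state $\omega$ and a coordinate $i$, and intersect $\Omega_+$ with the subcube through $\omega$ spanned by $J\cup\{i\}$. If $i\in J$, the intersection is a star with three leaves, centered at the point where $\sigma_1=\sigma_2=\sigma_3=1$. Otherwise it consists of two such stars. These are joined, because flipping $i$ at a center stays in $\Omega_+$.

Hence $\Pi_J\omega$ and $\Pi_J\omega^i$ are connected by at most seven rate-one edges within this subcube. The subcube has at most 16 points, so

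$$\mathbb E_\pi\big(\nabla_i(f\circ\Pi_J)\big)^2\lesssim\mathcal D_i+\sum_{j\in J}\mathcal D_j.$$

Sum over the $4n$ coordinates $i$ and average over $J$. Each $y$-coordinate belongs to $J$ with probability $1/n$, so the right side becomes $O(\mathcal D)$. Applying (A.1) to $f\circ\Pi_J$, and treating $\Omega_-$ in the same way, gives

$$\mathrm{Ent}_\pm(f^2)+\mathrm{Var}_\pm(f)\lesssim\mathcal D.\tag{A.3}$$

**Step 2: the two means.** Put $G(x)=\mathbb E_y[\phi f(x,y)]$, so that $\mathbb E_+f-\mathbb E_-f=2\mathbb EG$. Let $\kappa$ be the number of positive coordinates of $x$. Set $\nu(k)=\mathbb P(\kappa=k)$, $\bar\nu(k)=\mathbb P(\kappa>k)$ and $g(k)=\mathbb E[G\mid\kappa=k]$.

The function $\phi=(\sigma_1+\sigma_2+\sigma_3-\sigma_1\sigma_2\sigma_3)/2$ contains only monomials of degree at least $n$. By Cauchy–Schwarz and Parseval, $G(x)^2\le(4n)^{-1}\sum_j\mathbb E_y(\nabla_jf)^2$, where $j$ runs over the $y$-coordinates. All these flips have rate one on the equator, and $\nu(n/2)\ge1/(n+1)$. Thus

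$$g(n/2)^2\le\frac{\mathcal D}{4n\,\nu(n/2)}\le\mathcal D.$$

Let $\Delta_k=g(k+1)-g(k)$. Jensen's inequality over the $x$-edges between consecutive levels gives $\sum_k\nu(k)(n-k)\Delta_k^2\le\mathcal D$. Put $m=\mathbb E(\kappa-n/2)_+=\sum_{k\ge n/2}\bar\nu(k)$. For $n/2\le k<n$,

$$\nu(k)(n-k)=\mathbb E[(2\kappa-n)\mathbf 1_{\kappa>k}]\ge2m\,\bar\nu(k).$$

The identity follows by telescoping, and the inequality holds because $\mathbb E[\kappa\mid\kappa>k]$ increases with $k$. Therefore

$$\Big(\mathbb E\big[(g(\kappa)-g(n/2))\mathbf 1_{\kappa>n/2}\big]\Big)^2=\Big(\sum_{k\ge n/2}\bar\nu(k)\Delta_k\Big)^2\le m\sum_{k\ge n/2}\bar\nu(k)\Delta_k^2\le\mathcal D.$$

The region $\kappa<n/2$ is symmetric. We conclude that $(\mathbb E_+f-\mathbb E_-f)^2\lesssim\mathcal D$.

**Step 3: combining the halves.** The chain rule for entropy and the two-point case of (A.1) give

$$\mathrm{Ent}_\pi(f^2)\le\tfrac12\mathrm{Ent}_+(f^2)+\tfrac12\mathrm{Ent}_-(f^2)+\tfrac12\Big(\sqrt{\mathbb E_+f^2}-\sqrt{\mathbb E_-f^2}\Big)^2.$$

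The last term is $\lesssim\mathrm{Var}_+(f)+\mathrm{Var}_-(f)+(\mathbb E_+f-\mathbb E_-f)^2$. Now apply (A.3) and Step 2. ∎

### A.2 Proof of Proposition 3.4

The monomials $\chi x_i$, $\zeta$ and $\sigma$ do not contain $x_i$, $y_i$ and $z_i$, respectively. Hence $Q$ is symmetric. The marginals are $p_t=(1+e^{-2t}b/2)\pi$, which gives the score bound. Every summand of $\mathcal E(f,\log f)$ is nonnegative, so comparison with (A.1) gives $\rho(Q)\ge4(1-\theta)\ge2$. ∎

## Appendix B Proofs of the Error Analysis in Section 4

### B.1 Proof Sketch

- **Quadratic lower bound.** Near the end of the run, the sign of $W$ is frozen while double jumps keep randomizing $\phi$.
- **Elliptic lower bound.** All monomials have nonnegative expectation, so errors from different steps cannot cancel. Long steps inflate the second moment of $W$, and short steps shift its mean. A fourth-moment bound shows that neither effect is due to rare events.
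- **Elliptic upper bound.** Given the current state, the error in the rates is governed by the probability that a jump has already occurred in this step. Where that probability is much larger than $hD$, entropy dissipation absorbs the cost.

In both lower bounds, set $\ell=1/400$ and let $j\ge0$ be the smallest index with $t_N-t_{j+1}\le\ell$. Then

$$\sum_{k>j}h_k\le\ell,\qquad\text{and}\qquad\sum_{k\ge j}h_k>\ell\ \text{ whenever }t_N>\ell.\tag{B.1}$$

We also use $e^{-2\delta}/2>1/15$. For a function of the state, a subscript $k$ denotes its value at $Y_k$. All other notation is local to each subsection.

### B.2 Proof of Theorem 4.4

Let $\mathcal A=\{\phi W>n/30\}$. By (A.2) and Hoeffding's inequality, $p_\delta(\mathcal A^c)\le e^{-n/1800}$. We will show that

$$q_N(\mathcal A^c)\ge c_1\min\{1,n^2/N\}-e^{-c_2n}.\tag{B.2}$$

For $N\le e^{cd}$ with $c$ small, the theorem then follows from (2.1).

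**Step 1: freezing the sign of $W$.** Each $x_i$ has backward rate at most 3. Over steps of total length at most $\ell$, the number of $x$-jumps is therefore dominated by $\mathcal P(3n/400)$. Outside an event of probability $e^{-c_2n}$, there are fewer than $n/120$ such jumps, and $W$ moves by less than $n/60$.

If $t_N\le\ell$, this gives $q_N(\mathcal A)\le\mathbb P(|W_0|>n/60)+e^{-c_2n}\le1/2$, and (B.2) holds. Assume from now on that $t_N>\ell$.

Let $\iota=\mathrm{sign}(W_{j+1})$, with $\mathrm{sign}(0)=1$. The backward rates of the $y$-coordinates are 0 or 1, so their Poisson variables can be drawn in advance. Define an auxiliary chain of parity triples that starts from the actual triple at time $j+1$. It uses the same Poisson variables, but it always follows the rule for $W\ne0$. Let $\tilde\phi_k$ be its majority and let $e_k=\mathbb P(\tilde\phi_k\ne\iota)$.

Suppose that $Y_N\in\mathcal A$ and that $W$ moves by less than $n/60$ after time $j+1$. Then $W_k$ is nonzero with sign $\phi_N$ for all $k\ge j+1$. The two parity chains coincide, so $\tilde\phi_N=\iota$. Hence

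$$q_N(\mathcal A^c)\ge e_N-e^{-c_2n}.\tag{B.3}$$

**Step 2: unanimous states.** Call a triple *unanimous* if its three parities agree, and call a block *active* if its coordinates have rate one. In step $k$, the parities of the active blocks change independently with probability $\xi_k=(1-\lambda_k)/2$, where $\lambda_k=e^{-2nh_k}$.

The indicator of unanimity is $U=(1+\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)/4$. If all blocks are active, the next triple is unanimous with probability $1/4+\lambda_k^2(U-1/4)$. Otherwise $U=0$ and only the minority block is active. The probability is then $(1-\lambda_k)/2\ge(1-\lambda_k^2)/4$, so the same expression is a lower bound. Initially $\mathbb EU=1/4$. Therefore $\mathbb EU\ge1/4$ at all times, for both chains.

**Step 3: randomizing $\phi$.** From a unanimous triple, the majority changes with probability

$$w_k=3\xi_k^2-2\xi_k^3\in[2\xi_k^2,\,1/2].$$

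From any other triple, the auxiliary majority does not change. Given $Y_j$, the variables $\iota$ and $\phi_{j+1}$ are independent, so $e_{j+1}\ge w_j/4$. For $k\ge j+1$,

$$e_{k+1}=e_k+w_k\big(\mathbb P(\tilde U_k=1)-2\,\mathbb P(\tilde U_k=1,\ \tilde\phi_k\ne\iota)\big)\ge(1-2w_k)e_k+\frac{w_k}4.$$

Iterating gives $e_N\ge\frac18\big(1-\prod_{k\ge j}(1-2w_k)\big)$. We have $\xi_k\ge\frac25\min\{1,nh_k\}$. By (B.1) and Cauchy–Schwarz, $\sum_{k\ge j}w_k\gtrsim\min\{1,n^2\ell^2/N\}$. Together with (B.3), this proves (B.2). ∎

**Remark B.1 (Other Conventions).** On grids with $h_k\le1/3$, the proof also covers the Euler and truncated updates. These flip a coordinate of backward rate $r$ with probability $h_kr$ and $1-e^{-h_kr}$, respectively. The Chernoff bound in Step 1 is unchanged, and we still have $\min\{1,nh_k\}\lesssim\xi_k\le1/2$.

### B.3 Proof of Theorem 4.6

The scores equal one on all $x$-, $y$- and $z$-edges. Thus $(x,y,z)$ is a Markov chain whose law depends only on the step sizes. Put

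$$u_k=2h_k,\qquad v_k=nu_k,\qquad A_k=e^{-u_k}\cosh(\alpha u_k),\qquad B_k=e^{-u_k}\sinh(\alpha u_k).$$

Let $\mathbb E_k$ denote expectation given $Y_k$, and use primes for values after step $k$. The coordinates are conditionally independent, with $\mathbb E_k\omega_i'=\omega_ie^{-u_kc_i(\omega)}$. Hence

$$\mathbb E_kx_i'=A_kx_i+B_k\chi,\tag{B.4}$$

$$\begin{aligned}\mathbb E_k\sigma'&=\sigma\exp\big(-v_k(2-\theta\zeta)+\alpha u_k\chi W\big),\\ \mathbb E_k\zeta'&=\zeta\exp\big(-v_k(1-\theta\sigma)\big),\\ \mathbb E_k\chi'&=\chi\exp\big(-v_k(3-\theta\sigma-\theta\zeta)+\alpha u_k\chi W\big).\end{aligned}\tag{B.5}$$

Define $a_k=\prod_{l=k}^{N-1}A_l$ and $\beta_k=B_ka_{k+1}$. From $e^{-u_k}\le A_k\le e^{-u_k/2}$ and $B_k\le\alpha u_kA_k$ we get

$$\beta_k\le\alpha u_ka_k\le2\alpha a_k\log(1/A_k)\le2\alpha(a_{k+1}-a_k).\tag{B.6}$$

In particular, $\sum_k\beta_k\le2\alpha\le1$.

**Lemma B.2 (Positivity).** *For all $k$, we have $\mathbb E\chi_k\ge0$ and*

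$$\mathbb E\chi_{k+1}\ge e^{-3v_k}\big(\mathbb E\chi_k+\theta^2v_k^2\big),\qquad \mathbb EW_N=n\sum_l\beta_l\,\mathbb E\chi_l,\tag{B.7}$$

$$\mathbb EW_N^2\ge n+n(n-1)\sum_l\beta_l^2,\qquad\mathbb EW_N^2\ge a_k^2\,\mathbb EW_k^2.\tag{B.8}$$

*Proof.* Each rate is one minus a nonnegative multiple of a monomial. So $\omega_ie^{-u_kc_i(\omega)}$ is a polynomial with nonnegative coefficients, and the same holds for the conditional expectation of any monomial in $(x,y,z)$. Under $\pi$, every monomial has expectation 0 or 1. By induction, every monomial has nonnegative expectation at every step.

Now expand the exponential in the last line of (B.5), and keep only the terms $e^{-3v_k}\chi$ and $e^{-3v_k}\chi\,\theta^2v_k^2\sigma\zeta$. Since $\chi\sigma\zeta=1$, this gives the inequality in (B.7). The identity follows from (B.4).

Let $\gamma_k$ be the expectation of $x_1x_2$ at step $k$. By (B.4) and positivity, $\gamma_{k+1}\ge A_k^2\gamma_k+B_k^2$. Since $\mathbb EW_k^2=n+n(n-1)\gamma_k$, this proves (B.8). ∎

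**Lemma B.3 (Fourth Moment).** *There is an absolute constant $C_4$ such that $\|W_N\|_4\le C_4\|W_N\|_2$ for all $N$ and all step sizes.*

*Proof.* We use a special case of Burkholder (1973, Theorem 21.1). Suppose a martingale starts at zero, and both its squared increments and the sum of its conditional variances are almost surely at most $V$. Then its $L^4$ norm is $O(\sqrt V)$.

We argue by induction on $N$. The case $N=0$ holds because $\mathbb EW_0^4\le3n^2$.

**Step 1: coordinate noise.** Let $Z=\sum_{k<N}\beta_k\chi_k$. By (B.4),

$$W_N-nZ=a_0W_0+\sum_ka_{k+1}\sum_i\big(x_{i,k+1}-\mathbb E_kx_{i,k+1}\big).$$

Revealing one coordinate at a time makes this a martingale with increments at most 2. The conditional variance of $x_{i,k+1}$ is at most $1-e^{-3u_k}\le6(1-A_k)$, and $\sum_k(1-A_k)a_{k+1}\le1$. Thus $\|W_N-nZ\|_4\lesssim\sqrt n\le\|W_N\|_2$.

**Step 2: parity noise.** Let $F_k=(\sigma_k,\zeta_k)$. For a function $f$ of $(\sigma,\zeta)$, let $|f|_*$ be the sum of the absolute values of its coefficients on $\sigma$, $\zeta$ and $\chi$. Let $P_k$ be the linear operator that fixes constants and acts by (B.5) with $W$ replaced by zero. Put $\lambda_k=e^{-v_k/2}$. Using $\alpha,\theta\le1/2$ and $|e^t-1|\le|t|e^{|t|}$, we find

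$$|P_kf|_*\le\lambda_k|f|_*,\qquad\big|\mathbb E_kf(F_{k+1})-P_kf(F_k)\big|\le\alpha u_ke^{-v_k}|W_k|\,|f|_*.\tag{B.9}$$

Define $f_N=0$ and $f_k=\beta_k\chi+P_kf_{k+1}$. Then $|f_k|_*\le L_k$, where $L_N=0$ and $L_k=\beta_k+\lambda_kL_{k+1}$. Telescoping gives $Z=\mathbb Ef_0(F_0)+\mathcal M+\mathcal R$, with

$$\mathcal M=f_0(F_0)-\mathbb Ef_0(F_0)+\sum_k\big(f_{k+1}(F_{k+1})-\mathbb E_kf_{k+1}(F_{k+1})\big),$$

$$\mathcal R=\sum_k\big(\mathbb E_kf_{k+1}(F_{k+1})-P_kf_{k+1}(F_k)\big).$$

The increments of the martingale $\mathcal M$ are at most $2\max_kL_k$. The conditional probability that $F_{k+1}\ne F_k$ is at most $1-e^{-9nh_k/2}\le5(1-\lambda_k)$. So the $k$-th summand has conditional variance at most $20(1-\lambda_k)L_{k+1}^2$.

By convexity, $L_k^2\le\beta_k^2/(1-\lambda_k)+\lambda_kL_{k+1}^2$. Summing from any index $i$, and using (B.6), gives

$$L_i^2+\sum_{k\ge i}(1-\lambda_k)L_{k+1}^2\le\sum_k\beta_k^2\Big(1+\frac2{v_k}\Big)\le\sum_k\beta_k^2+\frac1n.$$

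Burkholder's inequality and (B.8) now give $n\|\mathcal M\|_4\lesssim\|W_N\|_2$.

**Step 3: feedback.** Let $g_k=\min\{1/a_k,\sqrt n\}$. By (B.8) and $|W_k|\le n$, we have $\|W_k\|_2\le g_k\|W_N\|_2$. The induction hypothesis and (B.9) yield

$$n\|\mathcal R\|_4\le\alpha C_4\|W_N\|_2\sum_kv_ke^{-v_k}L_{k+1}g_k.$$

For $k<l$ we have $g_k\le g_l\exp(\frac14\sum_{i=k}^{l-1}v_i)$, because $1/A_i\le e^{v_i/n}$. Expanding $L_{k+1}$ therefore gives

$$\sum_kv_ke^{-v_k}L_{k+1}g_k\le\sum_l\beta_lg_l\sum_{k<l}v_k\exp\Big(-\frac14\sum_{i=k}^{l-1}v_i\Big)\le4\sum_l\beta_lg_l.$$

By (B.6), $\beta_lg_l\le2\alpha\log(a_{l+1}/a_l)\min\{1,\sqrt n\,a_l\}$. These terms form a lower Riemann sum in the variable $t=\log(1/a)$, so

$$\sum_l\beta_lg_l\le2\alpha\int_0^\infty\min\{1,\sqrt n\,e^{-t}\}\,dt\le2\alpha\log n.$$

Since $\alpha^2\log n=1/32$, we obtain $n\|\mathcal R-\mathbb E\mathcal R\|_4\le\frac12C_4\|W_N\|_2$.

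Finally, $n\,\mathbb EZ=\mathbb EW_N\le\|W_N\|_2$. The three steps give $\|W_N\|_4\le(C+C_4/2)\|W_N\|_2$, with $C$ independent of $C_4$. Taking $C_4=\max\{2C,2\}$ closes the induction. ∎

*Proof of Theorem 4.6.* Write $H=H(p_\delta,q_N)$. We may assume $H\le\eta$, where $\eta\le1/60$ is an absolute constant chosen below.

**Step 1: the biased bit constrains the grid.** By (2.1), $\mathbb Eb_N\ge1/15-2H\ge1/30$. The backward rate of $b$ lies in $[1/3,3]$, so steps of total length at most $\ell$ change $\mathbb Eb$ by at most $6\ell<1/60$. Hence $t_N>\ell$ and $\mathbb Eb_{j+1}\ge1/60$.

On the other hand, $|\mathbb Eb_{j+1}|\le e^{-u_j/3}$. Thus $u_j\le3\log60$ and $\sum_{k\ge j}u_k\le13$. Together with (B.1), this gives

$$\sum_{k\ge j}v_k\ge2\ell n,\qquad\beta_k\ge e^{-13}\alpha u_k\quad(k\ge j).\tag{B.10}$$

**Step 2: long steps cover little time.** Under $p_\delta$, $W$ is a sum of $n$ independent uniform signs. Applying (2.1) to $W^2$ and using Lemma B.3 gives $\mathbb EW_N^2-n\lesssim\eta\,\mathbb EW_N^2$. For small $\eta$ this implies $\mathbb EW_N^2\le2n$. By (B.8) and (B.10), it also implies

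$$\sum_{k\ge j}v_k^2\lesssim\alpha^{-2}\eta n\lesssim\eta\,n\log n.$$

Put $V=(\log n)/12$, and fix $\eta$ so that this sum is at most $\ell nV/2$. Then the steps with $v_k>V$ contribute at most $\ell n/2$ to $\sum_{k\ge j}v_k$. Among the other steps, those with $\sum_{l>k}v_l<1$ contribute at most $V+1\le\ell n/2$ for large $n$. Therefore

$$\sum_{k\in I}v_k\ge\ell n,\qquad\text{where } I=\Big\{k\ge j:\ v_k\le V,\ \sum_{l>k}v_l\ge1\Big\}.$$

**Step 3: short steps shift the mean.** Iterating (B.7) and using (B.10) gives

$$\mathbb EW_N\gtrsim\alpha\theta^2\sum_{k\in I}v_k^2e^{-3v_k}\sum_{l>k}v_l\exp\Big(-3\sum_{k<i<l}v_i\Big)\gtrsim\alpha\theta^2\sum_{k\in I}v_k^2e^{-3v_k},$$

because the inner sum is at least $\int_0^1e^{-3t}\,dt$.

If the steps in $I$ with $v_k\le1$ contribute at least $\ell n/2$ to $\sum_Iv_k$, then the last sum is $\gtrsim n^2/N$ by Cauchy–Schwarz. Otherwise the steps with $1<v_k\le V$ contribute that much, and the sum is $\gtrsim ne^{-3V}=n^{3/4}$.

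Applying (2.1) to $W$ gives $\mathbb EW_N\le H\sqrt{6n}$. Hence

$$H^2\gtrsim\frac{\theta^4}{\log n}\min\Big\{\frac{n^3}{N^2},\sqrt n\Big\}.$$

For $d\ge d_0(\theta)$ we have $\theta^4\sqrt n\ge\log n$, and the theorem follows. ∎

### B.4 Proofs of the Upper Bounds

Put $\mu_t=p_{T-t}$, $r_t(x,y)=Q(x,y)s_{T-t}(x,y)$ and $\hat r_k(x,y)=Q(x,y)\hat s_k(x,y)$ on edges. Then $\mu_t$ solves the forward equation with rates $r_t$ from $x$ to $y$. Assumption 4.2 gives $|\partial_t\log\mu_t|\le MD$. So if $t$ and $t'$ lie in one step of length $h\le1/D$, then

$$\mu_t/\mu_{t'}=1+O(hD),\qquad r_t/r_{t'}=1+O(hD).\tag{B.11}$$

In this subsection, constants may depend on $M$, and in the first proof also on $\Lambda$.

*Proof of Theorem 4.7.* Fix a step $k$ and write $h=h_k$. Interpolate τ-leaping by letting $Y(t)$ jump by $g$ at rate $\hat r_k(Y_k,Y_k+g)$ during $[t_k,t_{k+1}]$. Its law $\bar q_t$ is positive and solves the forward equation with rates

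$$\bar r_t(x,x+g)=\mathbb E\big[\hat r_k(Y_k,Y_k+g)\mid Y(t)=x\big].$$

By ellipticity, $\bar r_t$ vanishes off the edges. On the edges, the ratio $\varrho=\bar r_t/r_t$ lies in $[(\Lambda M^2)^{-1},\Lambda M^2]$.

Let $a_t(x)$ be the probability, given $Y(t)=x$, that a jump has occurred in $(t_k,t]$. If none has occurred, then $Y_k=x$. Together with (B.11), this gives

$$|\varrho(x,y)-1|\lesssim\Big|\frac{\hat s_k(x,y)}{s_{T-t_k}(x,y)}-1\Big|+hD+a_t(x).\tag{B.12}$$

**Step 1: entropy dissipation.** Let $\psi=\mu_t/\bar q_t$ and $w(x,y)=\psi(y)/\psi(x)$. The two forward equations give

$$\frac d{dt}\mathrm{KL}(\mu_t\|\bar q_t)=\sum_{x\ne y}\mu_t(x)r_t(x,y)\big[\log w-\varrho(w-1)\big].$$

Set $\gamma=1/(2\Lambda M^2)$. Maximizing over $w>0$ shows that

$$\log w-\varrho(w-1)+\gamma K(w)\le(1-\gamma)K\Big(\frac{\varrho-\gamma}{1-\gamma}\Big)\lesssim(\varrho-1)^2.$$

Since $\mu_t(x)r_t(x,y)=Q(x,y)\mu_t(y)$ and $Q$ is symmetric, exchanging $x$ and $y$ gives

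$$I_t:=\sum_{x\ne y}\mu_t(x)r_t(x,y)K(w)=\sum_x\mu_t(x)\,i_t(x),\qquad i_t(x):=\sum_{y\ne x}Q(x,y)K\Big(\frac{\psi(x)}{\psi(y)}\Big).$$

We have $(z-1)^2\lesssim K(z)$ for $z\le M^2$. Using (B.11) and (B.12), we obtain

$$\frac d{dt}\mathrm{KL}(\mu_t\|\bar q_t)\le-\gamma I_t+C\Big(\mathcal L_k+h^2D^3+D\sum_x\mu_t(x)a_t(x)^2\Big).\tag{B.13}$$

**Step 2: the probability of an earlier jump.** The paths with no jump give $(1-a_t(x))\bar q_t(x)\ge e^{-MDh}\bar q_{t_k}(x)$. Therefore

$$a_t(x)\le-\log(1-a_t(x))\le MDh+\log\frac{\bar q_t(x)}{\bar q_{t_k}(x)}.$$

On an edge, $\bar q_t(y)/\bar q_t(x)\le M\psi(x)/\psi(y)$. Since $z\le2+2K(z)$,

$$\partial_t\log\bar q_t(x)\le\sum_{y\ne x}\bar r_t(y,x)\frac{\bar q_t(y)}{\bar q_t(x)}\lesssim D+i_t(x).$$

Thus $a_t(x)\lesssim hD+J(x)$, where $J(x)=\int_{t_k}^{t_{k+1}}i_t(x)\,dt$. Because also $a_t(x)\le1$, it follows that $a_t(x)^2\lesssim(hD)^2+J(x)$.

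**Step 3: absorption.** Insert this bound into (B.13), integrate over the step, and use (B.11) once more. The KL divergence increases by at most

$$-(\gamma-ChD)\int_{t_k}^{t_{k+1}}I_t\,dt+C\big(h\mathcal L_k+h^3D^3\big).$$

The first term is nonpositive when $hD\le\gamma/C$. Summing over $k$ and using $\mathrm{KL}(p_T\|\pi)\le e^{-\rho T}\log|\mathbb X|$ completes the proof. ∎

*Proof of Proposition 4.5.* Fix a step $k$ and write $h=h_k$, $r=r_{t_k}$ and $E_k=\mathrm{KL}(\mu_{t_k}\|q_k)$. Let $r(x)$ and $\hat r_k(x)$ denote the total exit rates from $x$. Define a Markov kernel by $P(x,y)=hr(x,y)$ for $y\ne x$ and $P(x,x)=1-hr(x)$.

The outcomes with zero or one jump show that the τ-leaping kernel $\hat P$ satisfies

$$\hat P(x,x)\ge e^{-h\hat r_k(x)},\qquad \hat P(x,y)\ge h\hat r_k(x,y)e^{-h\hat r_k(x)}.$$

Using $(1-z)\log(1-z)\le-z+z^2$, we get

$$\mathrm{KL}\big(P(x,\cdot)\|\hat P(x,\cdot)\big)\le h\sum_{y\ne x}r(x,y)K\Big(\frac{\hat r_k(x,y)}{r(x,y)}\Big)+(hMD)^2.$$

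The kernel $P$ maps $\mu_{t_k}$ to $\nu=(I-hQ)\mu_{t_k}$. The chain rule and data processing give

$$\mathrm{KL}(\nu\|q_{k+1})\le E_k+h\mathcal L_k+(hMD)^2.$$

Applying the score bound twice gives $|Q^2\mu_t|\le(2MD)^2\mu_t$ entrywise. By Taylor's theorem and (B.11), $|\mu_{t_{k+1}}/\nu-1|\le\eta_k:=C(hD)^2$. Moreover, $\sum_x\nu|\log(\nu/q)|\le\mathrm{KL}(\nu\|q)+2$ for every law $q$. Hence

$$E_{k+1}+3=\mathrm{KL}(\mu_{t_{k+1}}\|\nu)+\sum_x\mu_{t_{k+1}}\log\frac{\nu}{q_{k+1}}+3\le(1+\eta_k)\big(\mathrm{KL}(\nu\|q_{k+1})+3\big).$$

Iterating yields

$$E_N+3\le e^{\sum_k\eta_k}\Big(E_0+\epsilon_{\rm sc}+M^2D^2\sum_kh_k^2+3\Big).$$

By hypothesis, $E_0+\epsilon_{\rm sc}\le1$, and $\sum_k\eta_k\le1$ when $c$ is small. The claim follows. ∎
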